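\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\Large\bf Sharp rates in the classical limit of the optimal control\\ of quantum particles with spin}\\[4mm]
{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
We consider the optimal control of a coherent state with spin in Zeeman and Rashba fields, with a quadratic goal and an $H^1$ control cost. The magnetic field has $s$ bounded derivatives in the H\"older sense and the Rashba field has $s+1$. For centred states with finite moments of sufficient order, we determine the rate of the classical limit without convexity or nondegeneracy assumptions. For $1\le s\le2$, the optimal final position, momentum and spin converge at the rate $\hbar^{s/4}$ for almost every target. For $2\le s\le3$, they converge together with the optimal control at the rate $\hbar^{(s-1)/2}$, for almost every target and final Neumann datum of the control. Examples with time-dependent potentials show that all these exponents are optimal. For smooth fields, Schwartz profiles and almost every target and Neumann datum, the quantum and classical stationary controls are in one-to-one correspondence for small $\hbar$, with expansions to all orders. For Lipschitz magnetic fields and product states, limits of stationary controls solve a differential inclusion, and they can fail to solve the classical optimality system.
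\end{abstract}

\section{Introduction}

Optimal Control (OC) is a standard tool for preparing quantum states \cite{Koch}. In a material with Rashba coupling the spin precesses at a rate that depends on the momentum, so that an electric signal acts on both the orbit and the spin \cite{Manchon}. Computing the best signal requires repeated solutions of a quantum evolution equation \cite{MRBB,MNGF}. When the wave packet is narrow, it is natural to optimize a classical trajectory carrying a spin vector instead. This paper estimates the error of that replacement.

The classical limit of the dynamics with a given control is well understood. It can be described by Wigner measures \cite{LP} or by the propagation of coherent states \cite{Hepp,Hag,CR}. Smooth spin-orbit Hamiltonians are treated in \cite{BG,GLT}. Rates under limited regularity are proved in \cite{GP} for the Schr\"odinger equation and in \cite{GM} for the Dirac equation. Such estimates do not by themselves locate the optimal control, because the cost is not convex and a small perturbation can move its minimizers far away.

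Less is known about the limit of the optimization problem. Pinnau, Rau, Schneider and Tse \cite{PRST} use $\Gamma$-convergence to obtain convergence of minimizers for a stationary quantum drift-diffusion model. For the model considered here, the only result we know is due to Morandi \cite[Th.~4.1]{Mor}. It states that solutions of the quantum optimality system converge, along a subsequence and as distributions, to a solution of the classical one. It gives no rate, and it does not say which classical solutions are reached.

We strengthen that theorem in three ways, under the hypotheses listed in Sec.~\ref{sec:limit}. First, we find the optimal convergence exponent of the minimizers, for almost every value of the parameters, as a function of the regularity of the fields. It increases from $1/4$, under the regularity assumed in \cite{Mor}, to $1$. Second, for smooth data and almost every value of the parameters, each classical stationary control is the limit of exactly one branch of quantum stationary controls, there are no others, and each branch has a complete asymptotic expansion. Third, we identify the limit system when the magnetic field is only Lipschitz. In that case the statement of \cite{Mor} has to be modified, as we show by an example.

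We borrow several tools. The moving frame comes from \cite{Hepp,Hag,CR,BG}, and the expression for the gradient is Kubo's formula \cite{Kubo}. The use of concavity and transversality to obtain generic properties is classical in control theory \cite{CS,BN}, and the polynomial approximation in Step IV follows an idea of Yomdin \cite{Yom}.

\section{Quantum dynamics of a coherent state}\label{sec:dyn}

The wave function $\psi(t)\in L^2(\R^3,\mathbb C^2)$ solves $i\hbar\partial_t\psi=\mathrm{Op}(\mathcal H)\psi$ on $[0,T]$, where $\mathrm{Op}$ is the Weyl quantization and
\[
\mathcal H=\frac{|p|^2}{2m}+U(t,x,u(t))+\hbar\, b(t,x,p)\cdot\sigma,\qquad b=p\wedge K(t,x)-B(t,x).
\]
Here $u\in C([0,T],\R^n)$ is the control, $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ are the Pauli matrices and $\sigma_0$ is the identity. For $s=j+\alpha\ge1$, with $j$ an integer and $0<\alpha\le1$, we write $W^{s,\infty}$ for the H\"older space $C^{j,\alpha}_b(\R^3)$.
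\begin{itemize}
\item[AS$_s$:] $B\in C([0,T],W^{s,\infty})$, \ $K\in C([0,T],W^{s+1,\infty})$, \ $U\in C([0,T],C_b^\infty(\R^3\times\R^n))$.
\end{itemize}
AS$_\infty$ means AS$_s$ for all $s$. AS$_1$ is the assumption of \cite{Mor}, except that the controlled potential may also depend explicitly on time.

Let $Z=(y,D)$ with $D=-i\nabla_y$. We denote by $\Sigma^k$ the space with norm $\|\phi\|_k=\sum_{|\alpha|\le k}\|Z^\alpha\phi\|_{L^2}$, and by $\Sigma^{-1}$ the dual of $\Sigma^1$. Scalar products are linear in the second argument. With $\ep=\sqrt\hbar\le1$, the initial state is
\[
\psi(0,x)=\ep^{-3/2}\,e^{i\bar p\cdot x/\hbar}\,\varphi\Big(\frac{x-\bar x}{\ep}\Big),\qquad \varphi\in\Sigma^1,\quad\|\varphi\|_0=1 .
\]
The condition $\varphi\in\Sigma^1$ says that position and momentum have finite variance. It follows from the $H^1$ condition imposed on the Wigner function in \cite{Mor}. We call the profile $\varphi$ a \emph{product} if $\varphi=\varphi_o\otimes\chi$ with $\varphi_o$ scalar and $\chi\in\mathbb C^2$. We call it \emph{centred} if
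\[
\langle\varphi,Z_a\sigma_k\varphi\rangle=0,\qquad a=1,\dots,6,\quad k=0,\dots,3 .
\]
Even and odd profiles are centred. A product is centred exactly when $\bar x,\bar p$ are the mean position and momentum of $\psi(0)$.

The classical state $w=(z,d)$, with $z=(x,p)$, solves
\begin{equation}\label{cl}
\dot w=\cF(t,w,u):=\Big(\frac pm,\,-\nabla_xU,\;2b\wedge d\Big),\qquad w(0)=\big(\bar x,\bar p,\langle\varphi,\sigma\varphi\rangle\big).
\end{equation}
It is bounded independently of $u$. We follow this trajectory by setting
\[
\psi(t,x(t)+\ep y)=\ep^{-3/2}e^{iS(t)/\hbar+ip(t)\cdot y/\ep}\phi(t,y),\qquad \dot S=\frac{|p|^2}{2m}-U,\quad S(0)=\bar p\cdot\bar x .
\]
The position and momentum operators become $z(t)+\ep Z$. We have $\phi(0)=\varphi$ and
\begin{equation}\label{L}
i\partial_t\phi=L_\ep\phi,\qquad L_\ep=\frac{|D|^2}{2m}+U_\ep+\hat b\cdot\sigma,
\end{equation}
where, omitting the arguments $t$ and $u(t)$,
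\[
U_\ep=\int_0^1(1-\tau)\nabla_x^2U(x+\tau\ep y)[y,y]\,d\tau,\qquad
\hat b=b(x+\ep y,p)+\frac\ep2\sum_{j=1}^3\big\{\partial_{p_j}b(x+\ep y),D_j\big\}.
\]
Braces denote anticommutators. These formulas make sense for $|\ep|\le1$, and $L_{-\ep}=\Pi L_\ep\Pi$ with $\Pi\phi(y)=\phi(-y)$.

\begin{theorem}\label{th:dyn}
Assume AS$_s$ and let $1\le k\le s$ be an integer. Equation \eqref{L} has a unitary propagator $\cU_\ep(t,t_0)$. It is strongly continuous on $\Sigma^k$ and bounded there uniformly in $\ep,u,t,t_0$. If $\ep\ne0$, if $\phi$ and $\xi$ are solutions in $\Sigma^k$ and $\Sigma^1$ respectively, and if $O$ is a matrix polynomial in $Z$ of degree at most $k$, then, in the sense of forms,
\begin{equation}\label{ehr}
\frac{d}{dt}\langle\phi,O\xi\rangle=\langle\phi,i[L_\ep,O]\xi\rangle .
\end{equation}
If moreover $O$ has scalar coefficients, then
\begin{equation}\label{duh}
O\phi(t)=\cU_\ep(t,t_0)O\phi(t_0)+\int_{t_0}^t\cU_\ep(t,\tau)\,i[L_\ep,O]\phi(\tau)\,d\tau .
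\end{equation}
\end{theorem}

The proof is a standard commutator argument, given in Appendix \ref{app}.

\section{Optimal control of the quantum particle}

We fix weights $\gamma,\gamma'>0$ and $\nu_x,\nu_p,\nu_d\geq0$. Controls belong to $\cX=H^1((0,T),\R^n)$, with $\|u\|^2=\int_0^T(\gamma|u|^2+\gamma'|\dot u|^2)\,dt$. The distance from the target $(x_T,p_T,d_T)\in\R^9$ is measured by $\frac{\nu_x}2|x-x_T|^2+\frac{\nu_p}2|p-p_T|^2-\nu_d\,d_T\cdot d$. Up to an additive constant this equals
\[
F(w)=Q(z)-\theta'\cdot w,\qquad Q(z)=\frac{\nu_x}2|x|^2+\frac{\nu_p}2|p|^2,\qquad\theta'=(\nu_xx_T,\nu_pp_T,\nu_dd_T).
\]
We treat $\theta'\in\R^9$ as a free parameter. When $\nu_x,\nu_p,\nu_d>0$, ``almost every $\theta'$'' means ``almost every target''. The quantum problem is to minimize
\begin{equation}\label{Jh}
J_\hbar(u)=\tfrac12\|u\|^2-\lambda\cdot u(T)+\Phi,\qquad\Phi=\big\langle\phi(T),F(z(T)+\ep Z,\sigma)\phi(T)\big\rangle .
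\end{equation}
Thus $\Phi$ is the expectation of $\hat F=\mathrm{Op}(F(\cdot,\sigma))$ in the state $\psi(T)$. For $\lambda=0$ this is the problem of \cite{Mor}, up to the normalization of the weights. The vector $\lambda\in\R^n$ will appear only as a boundary datum. We put $\theta=(\theta',\lambda)$. From now on, constants are independent of $\hbar$, of the control and of time, and are locally uniform in $\theta$.

For fixed $\hbar$, multiplication by $U(t,\cdot,u)$ is a bounded operator on $\Sigma^1$ that depends smoothly on $u$, and $\hat F$ is a bounded form on $\Sigma^1$. By Duhamel's formula $\Phi$ is $C^1$ on $C([0,T],\R^n)$, with derivative $v\mapsto\int_0^Tg_\hbar[u]\cdot v\,dt$, where
\begin{equation}\label{kubo}
g_{\hbar,i}[u](t)=\frac2\hbar\im\big\langle\psi(T),\hat F\,\mathsf U(T,t)\,\partial_{u_i}U\,\psi(t)\big\rangle
\end{equation}
and $\mathsf U$ is the propagator of $\mathrm{Op}(\mathcal H)$. The stationary points of $J_\hbar$ are therefore the solutions of
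\begin{equation}\label{QOS}
\gamma'\ddot u-\gamma u=g_\hbar[u],\qquad\dot u(0)=0,\quad\gamma'\dot u(T)=\lambda .
\end{equation}
The right side of Eq.~\eqref{kubo} is the expectation of $\frac i\hbar[\partial_{u_i}U,\hat h(t)]$, with $\hat h(t)=\mathsf U(T,t)^*\hat F\,\mathsf U(T,t)$. The symbol of $\hat h$ is the adjoint Wigner function of \cite{Mor}. Hence Eq.~\eqref{QOS} is the optimality system of that paper, completed with boundary conditions. We shall not need a phase-space cut-off.

\subsection{The classical OC problem}

The classical cost is $J_0(u)=\frac12\|u\|^2-\lambda\cdot u(T)+F(w(T))$. Under AS$_1$ the matrix $\nabla B(t,x(t))$ need not exist. Given $G\in L^\infty((0,T),\R^{3\times3})$, let $\cF'_G(t)$ be the Jacobian $\partial_w\cF$ along the trajectory, with $G(t)$ in place of $\nabla B(t,x(t))$. Define
\begin{equation}\label{adj}
\dot q=-(\cF_G')^\top q,\qquad q(T)=\nabla F(w(T)),\qquad g^G_{0,i}[u]=q\cdot\partial_{u_i}\cF ,
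\end{equation}
and consider
\begin{equation}\label{COS}
\gamma'\ddot u-\gamma u=g_0^G[u],\qquad\dot u(0)=0,\quad\gamma'\dot u(T)=\lambda .
\end{equation}
If $s>1$ we write $g_0$ for $g_0^G$ with $G=\nabla B(t,x(t))$. Then $g_0$ is the $L^2$ gradient of $u\mapsto F(w(T))$, and Eq.~\eqref{COS} is the classical optimality system.

In both problems the goal term is bounded and is continuous under uniform convergence of $u$. Since $\cX$ embeds compactly in $C([0,T])$, minimizers exist. We set $V_\hbar(\theta)=\min J_\hbar$ for $\hbar\ge0$.

\section{Classical limit of the quantum OC problem}\label{sec:limit}

Let $w_\hbar(u)\in\R^9$ be the expectation of position, momentum and spin at time $T$, and let $w_0(u)=w(T)$. We measure the error by
\[
E_\hbar(\theta)=\sup|w_\hbar(u^\hbar)-w_0(u^0)|,\qquad E'_\hbar(\theta)=\sup\|u^\hbar-u^0\|_{C^2([0,T])},
\]
where the suprema run over \emph{all} minimizers $u^\hbar$ of $J_\hbar$ and $u^0$ of $J_0$. We say that an error \emph{has rate $r$ in $\theta$} if its upper integral over each bounded set is $O(\hbar^r)$ and if, in addition, it is $O(\hbar^r)$ at almost every $\theta$, with a constant depending on $\theta$. A rate in $\theta'$, for fixed $\lambda$, is defined in the same way. Put
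\[
r(s)=\frac s4\quad(1\le s\le2),\qquad r(s)=\frac{s-1}2\quad(2\le s\le3),\qquad r(\infty)=1 .
\]

\begin{theorem}\label{th:main}
Assume AS$_s$ with $1\le s\le3$. Let $\varphi\in\Sigma^1$, and let $\varphi$ be centred if $s>1$.
\begin{enumerate}
\item[(a)] $|J_\hbar(u)-J_0(u)|+|w_\hbar(u)-w_0(u)|\le C\hbar^{\min(s,2)/2}$ for all $u\in\cX$.
\item[(b)] If $s\le2$, then for every $\lambda$ the error $E_\hbar$ has rate $r(s)$ in $\theta'$.
\item[(c)] If $s\ge2$ and $\varphi\in\Sigma^2$, then $E_\hbar+E_\hbar'$ has rate $r(s)$ in $\theta$. In particular, for almost every $\theta$ the classical minimizer is unique and the whole family $u^\hbar$ converges to it.
\item[(d)] The exponents are optimal. For each $s\in[1,3]\cup\{\infty\}$ there are fields satisfying AS$_s$ and independent of $\hbar$, a centred Gaussian product $\varphi$, and an open box $\Theta'\subset\R^9$ such that, for every sufficiently small $|\lambda|$,
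\[
\limsup_{\hbar\to0}\hbar^{-r(s)}\min(E_\hbar,E'_\hbar)>0\qquad\text{for almost every }\theta'\in\Theta'.
\]
The same lower bound holds for the integrals over $\Theta'$.
\end{enumerate}
\end{theorem}

The parameter $\lambda$ in (c) breaks symmetries that the target cannot break. For instance, if $U$ is even in $u$ and $\lambda=0$, minimizers come in pairs $\pm u$ for every target. The next two theorems concern all stationary controls, whether or not they are minimizers.

\begin{theorem}\label{th:smooth}
Assume AS$_\infty$ and let $\varphi$ be a Schwartz function.
\begin{enumerate}
\item[(a)] For any $\theta$, let $u^0$ be a stationary point of $J_0$ with invertible Hessian. For small $\hbar$, Eq.~\eqref{QOS} has exactly one solution $u^\hbar$ in a fixed neighbourhood of $u^0$. It has the same Morse index as $u^0$, and there are $u^{(j)}\in\cX$ such that, for every $N$,
\[
u^\hbar=u^0+\sum_{j=1}^{N-1}\hbar^{j/2}u^{(j)}+O(\hbar^{N/2})\quad\text{in }\cX .
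\]
If $\varphi$ is centred, $u^{(1)}=0$. If $\varphi$ is even or odd, only integer powers of $\hbar$ occur.
\item[(b)] For $\theta$ in an open set of full measure, $J_0$ has finitely many stationary points, all with invertible Hessian, and for small $\hbar$ the branches in (a) are all the solutions of Eq.~\eqref{QOS}.
\item[(c)] If $\varphi$ is centred, then for every fixed $\lambda$, including $\lambda=0$, and every $\delta>0$, the upper integral of $E_\hbar$ over any bounded set of $\theta'$ is $O(\hbar^{1-\delta})$.
\end{enumerate}
\end{theorem}

Let $\partial B(t,x)$ be Clarke's generalized Jacobian \cite{Clarke}, that is, the convex hull of the limits of $\nabla B(t,x_j)$ along points of differentiability $x_j\to x$.

\begin{theorem}\label{th:lip}
Assume AS$_1$, let $\varphi\in\Sigma^1$ be a product, and fix $\theta$. Every sequence of solutions of Eq.~\eqref{QOS} with $\hbar\to0$ has a subsequence that converges in $C^2([0,T])$. The limit $u^0$, with trajectory $(z,d)$, solves Eq.~\eqref{COS} for some $G$ with
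\[
G(t)\in\partial B(t,x(t))\quad\text{for almost every }t .
\]
Along this subsequence the Wigner matrices converge as distributions to $\frac12(\sigma_0+d(t)\cdot\sigma)\delta_{z(t)}$, uniformly in $t$. In general $G$ cannot be replaced by the matrix of partial derivatives of $B$, even if these exist along the trajectory and $J_0$ is smooth near $u^0$.
\end{theorem}

If $B$ is $C^1$ in $x$, then $G=\nabla B$. For $\gamma,\gamma'>0$ we thus recover the conclusion of \cite[Th.~4.1]{Mor}, with convergence in $C^2$.

The proofs occupy five steps. In $I$ we derive equations for the moments of a pair of solutions and compare the costs. In $II$ we apply the same equations to the gradient, where the factor $1/\hbar$ in Eq.~\eqref{kubo} has to be compensated. In $III$ we pass from costs and gradients to controls. Step $IV$ treats smooth fields and Step $V$ contains the examples.

\subsection*{$I$: Limit of the dynamics and of the cost}

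Below, $b$, $b'=\partial_zb$ and $b''=\partial_z^2b$ are evaluated at $(t,z(t))$, and $\bar s=\min(s,2)$. We write $\cO_j(\eta)$ for an operator $c_0(t,y)+\sum_lc_l(t,y)D_l$ with matrix coefficients such that $|c_0|\le C\eta(1+|y|)^j$ and $|c_l|\le C\eta(1+|y|)^{j-1}$. Then
\begin{equation}\label{Oj}
\|\cO_j(\eta)\phi\|_0\le C\eta\|\phi\|_j,\qquad|\langle\phi,\cO_j(\eta)\xi\rangle|\le C\eta\|\phi\|_{j-1}\|\xi\|_1 .
\end{equation}
Let $\mathsf A(t)$ be the matrix of the linearized Hamilton equations, so that $\mathsf AZ=(D/m,-\nabla_x^2U\,y)$. Direct computation gives
\begin{equation}\label{comm}
i[L_\ep,Z]=\mathsf AZ+R,\qquad i[L_\ep,\sigma]=2\hat b\wedge\sigma,
\end{equation}
where $R=\big(\ep\,\widehat{\partial_pb}\cdot\sigma,\ -\nabla_y(U_\ep-U_0)-\ep\,\widehat{\partial_xb}\cdot\sigma\big)$ has symmetric components. The hat is defined on the derivatives of $b$ as it is on $b$. By Taylor's formula,
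\begin{align}
&\hat b-b=\cO_1(\ep),\qquad R=\cO_1(1),\qquad R=\cO_2(\ep)&&(s\ge1),\label{T1}\\
&\hat b-b=\ep\,b'Z+\cO_2(\ep^{\bar s})&&(s>1),\label{T2}\\
&\hat b-b=\ep\,b'Z+\tfrac{\ep^2}2b''[Z,Z]+\cO_3(\ep^s),\quad R=\ep\,i[L^{(1)},Z]+\cO_3(\ep^2)&&(2\le s\le3).\label{T3}
\end{align}
Here $L^{(1)}=\frac16\nabla_x^3U[y,y,y]+(b'Z)\cdot\sigma$, and the term $b''$ is omitted if $s=2$.

For two solutions $\phi,\xi$ of Eq.~\eqref{L}, put $\mu(O)=\langle\phi,O\xi\rangle$ and $N_j=\|\phi\|_j\|\xi\|_1$. We collect the moments in the arrays
\[
\mu_0=\big(\mu(\sigma_k)\big),\qquad\mu_1=\big(\mu(Z_a\sigma_k)\big),\qquad\mu_2=\big(\mu(\{Z_a,Z_c\}\sigma_k)\big),\qquad k=0,\dots,3 .
\]
Let $\Omega(v_0,v)=(0,2b\wedge v)$ act on the index $k$, and set $\mathcal A_1=\mathsf A\otimes1+1\otimes\Omega$.

\begin{lemma}\label{lem:mom}
For solutions in $\Sigma^1$,
\begin{align}
\tfrac d{dt}\mu(\sigma)&=2b\wedge\mu(\sigma)+2\mu\big((\hat b-b)\wedge\sigma\big),\label{M0}\\
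\dot\mu_1&=\mathcal A_1\mu_1+O(\ep N_1).\label{M1}
\end{align}
If $s\ge2$ and $\phi$ is a solution in $\Sigma^2$, there are bounded real matrices $\mathcal A_2,\mathcal B_0,\mathcal B_2$ such that
\begin{equation}\label{M2}
\dot\mu_1=\mathcal A_1\mu_1+\ep(\mathcal B_0\mu_0+\mathcal B_2\mu_2)+O(\ep^2N_2),\qquad\dot\mu_2=\mathcal A_2\mu_2+O(\ep N_2).
\end{equation}
\end{lemma}

\begin{proof}
We use Eqs.~\eqref{ehr} and \eqref{comm}. Equation \eqref{M0} is immediate. For the first moments,
\[
i[L_\ep,Z_a\sigma_k]=(\mathsf AZ)_a\sigma_k+Z_a(\Omega\sigma)_k+R_a\sigma_k+2Z_a\big((\hat b-b)\wedge\sigma\big)_k ,
\]
where the last term is absent for $k=0$. In that term we move $Z_a$ onto $\phi$. Then Eqs.~\eqref{Oj} and \eqref{T1} give Eq.~\eqref{M1}.

If $s\ge2$, Eqs.~\eqref{T2} and \eqref{T3} show that the last two terms contribute $\ep\mu(i[L^{(1)},Z_a\sigma_k])+O(\ep^2N_2)$. This commutator is a symmetric even polynomial in $Z$ of degree at most two. It is therefore a real combination of the operators that define $\mu_0$ and $\mu_2$.

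Finally, expand $i[L_\ep,\{Z_a,Z_c\}\sigma_k]$ by the Leibniz rule. The terms containing $\mathsf A$ and $\Omega$ define $\mathcal A_2$. The others have the forms
\[
\langle R_a\phi,Z_c\sigma_k\xi\rangle,\qquad\langle Z_a\phi,R_c\sigma_k\xi\rangle,\qquad\langle Z_aZ_c\phi,\cO_1(\ep)\xi\rangle .
\]
Each is $O(\ep N_2)$, because $R=\cO_2(\ep)$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:main}(a)]
Take $\xi=\phi$, and write $\langle O\rangle=\langle\phi,O\phi\rangle$. For any $\varphi\in\Sigma^1$, the last term of Eq.~\eqref{M0} is $O(\ep)$. If $\varphi$ is centred, Eq.~\eqref{M1} and Gr\"onwall's lemma give
\begin{equation}\label{cent}
\langle Z_a\sigma_k\rangle(t)=O(\ep).
\end{equation}
For $s>1$, Eq.~\eqref{T2} then improves the bound on that term to $O(\ep^{\bar s})$. In all cases
\begin{equation}\label{spin}
\langle\sigma\rangle(t)=d(t)+O(\ep^{\bar s}),\qquad\ep\langle Z\rangle(t)=O(\ep^{\bar s}).
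\end{equation}
This proves the estimate for $w_\hbar$. The estimate for $J_\hbar$ follows from
\begin{equation}\label{Fexp}
F(z+\ep Z,\sigma)=F(z,d)+\ep\nabla_zF\cdot Z+\ep^2Q(Z)+\nabla_dF\cdot(\sigma-d).\qedhere
\end{equation}
\end{proof}

\subsection*{$II$: Limit of the gradient}

\begin{theorem}\label{th:grad}
The following statements hold uniformly in the control.
\begin{enumerate}
\item[(i)] Under AS$_1$, $\|g_\hbar[u]\|_\infty\le C$.
\item[(ii)] If in addition $\varphi$ is a product, then $\|g_\hbar[u]-g_0^{G_\hbar}[u]\|_\infty\to0$, where $G_\hbar(t)=\int\nabla B(t,x)|\psi(t,x)|^2dx$.
\item[(iii)] Under AS$_s$ with $2\le s\le3$, if $\varphi\in\Sigma^2$ is centred, then $\|g_\hbar[u]-g_0[u]\|_\infty\le C\hbar^{(s-1)/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $t_0$ and $i$. Put
\[
W=\partial_{u_i}U(t_0,\cdot,u(t_0)),\qquad A(y)=\frac{W(x(t_0)+\ep y)-W(x(t_0))}\ep,\qquad\xi(t)=\cU_\ep(t,t_0)A\phi(t_0),
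\]
and let $\omega=2\im\mu$ for the pair $(\phi,\xi)$. At time $t_0$, for symmetric $O$,
\begin{equation}\label{init}
\omega(O)=\langle i[A,O]\rangle,\qquad i[A,Z]=\big(0,-\nabla W(x(t_0)+\ep y)\big).
\end{equation}
In particular $\omega_0(t_0)=0$, and $\omega(\sigma_0)=0$ at all times. Subtracting a constant from $W$ does not change Eq.~\eqref{kubo}. Hence Eq.~\eqref{Fexp} gives
\begin{equation}\label{gq}
g_{\hbar,i}(t_0)=\Big[\nabla_zF\cdot\omega(Z)+\ep\,\omega(Q(Z))+\ep^{-1}\nabla_dF\cdot\omega(\sigma)\Big]_{t=T}.
\end{equation}
On the classical side, let $\delta w=(\delta x,\delta p,\delta d)=(\delta z,\delta d)$ solve
\begin{equation}\label{lin}
\dot{\delta z}=\mathsf A\,\delta z,\qquad\dot{\delta d}=2b\wedge\delta d+2(b'_G\delta z)\wedge d,\qquad\delta w(t_0)=\big(0,-\nabla W(x(t_0)),0\big),
\end{equation}
where $b'_G$ is $b'$ with $G$ in place of $\nabla B$. Since $q\cdot\delta w$ is constant,
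\begin{equation}\label{gc}
g^G_{0,i}(t_0)=\nabla F(w(T))\cdot\delta w(T).
\end{equation}

(i) We have $|A|\le C\min(|y|,\ep^{-1})$ and $|\nabla A|\le C$. By Th.~\ref{th:dyn}, $\|\xi\|_0+\ep\|\xi\|_1\le C$, which bounds the first two terms of Eq.~\eqref{gq}. In Eq.~\eqref{M0} we move the symmetric operator $(\hat b-b)\wedge\sigma=\cO_1(\ep)$ onto $\phi$. This yields
\begin{equation}\label{om0}
\omega_0(t)=O(\ep),
\end{equation}
and bounds the third term.

(iii) Now $\|\xi\|_1\le C\|\varphi\|_2$, so $N_2\le C$. Expand $\nabla W$ in Eq.~\eqref{init} and use Eqs.~\eqref{cent} and \eqref{spin}. At $t=t_0$ we obtain
\begin{equation}\label{om}
\omega_2=O(\ep),\qquad\omega_1=\delta z\otimes(1,d)+O(\ep^2).
\end{equation}
The matrices in Eq.~\eqref{M2} are real, so these equations also hold for $\omega$. The second one propagates the bound on $\omega_2$. Together with Eq.~\eqref{om0}, the first one then reads $\dot\omega_1=\mathcal A_1\omega_1+O(\ep^2)$. Since $\delta z\otimes(1,d)$ solves the homogeneous equation, Eq.~\eqref{om} holds on $[t_0,T]$. Inserting it and Eq.~\eqref{T3} in Eq.~\eqref{M0}, we find
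\[
\tfrac d{dt}\omega(\sigma)=2b\wedge\omega(\sigma)+2\ep(b'\delta z)\wedge d+O(\ep^s).
\]
Thus $\omega(\sigma)=\ep\,\delta d+O(\ep^s)$, and the expressions \eqref{gq} and \eqref{gc} differ by $O(\ep^2+\ep^{s-1})$.

(ii) Under AS$_1$ we have no bound in $\Sigma^2$, and we argue by approximation. Let
\[
\kappa=\inf_{\varphi'\in\mathcal S}\big(\|\varphi-\varphi'\|_1+\ep\|\varphi'\|_4\big).
\]
Then $\ep\le\kappa$, and $\kappa\to0$ as $\ep\to0$. We have $\|(L_\ep-L_0)\phi'\|_1\le C\ep\|\phi'\|_4$, which uses only one derivative of $B$. For $\phi'=\cU_0(t,0)\varphi'$ with a nearly optimal $\varphi'$, Duhamel's formula gives
\begin{equation}\label{split}
\|\phi-\phi'\|_1+\ep\|\phi'\|_2\le C\kappa,\qquad\|\phi-\cU_0(t,0)\varphi\|_1\le C\kappa .
\end{equation}
Hence an operator of norm $O(1)$ on $\Sigma^1$ and of norm $O(\ep)$ on $\Sigma^2$ sends $\phi$ to a vector of norm $O(\kappa)$.

Put $\Lambda(t)=\delta x\cdot D-\delta p\cdot y$. Then $i[\Lambda,Z]=\delta z$. By Eqs.~\eqref{comm} and \eqref{lin}, $\dot\Lambda+i[L_\ep,\Lambda]$ is a combination of the components of $R$ with bounded coefficients. We apply the preceding remark to $R$ and $A-\Lambda(t_0)$, with values in $L^2$, and to $\ep A$, with values in $\Sigma^1$. With Eq.~\eqref{duh} this gives
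\[
\|\xi-\Lambda\phi\|_0+\ep\|\xi\|_1\le C\kappa .
\]
It follows that $\ep\,\omega(Q(Z))=O(\kappa)$, and that $\omega(O)=\langle i[\Lambda,O]\rangle+O(\kappa)$ for $O=Z$ and for $O=\ep^{-1}(\hat b-b)\wedge\sigma$. The first choice gives $\omega(Z)=\delta z+O(\kappa)$. The second gives
\[
\ep^{-1}\omega\big((\hat b-b)\wedge\sigma\big)=\big\langle(\widehat{\partial_zb}\,\delta z)\wedge\sigma\big\rangle+O(\kappa).
\]
Since $K\in W^{2,\infty}$, the Rashba part of $\widehat{\partial_zb}$ equals its value at $z(t)$ up to $\cO_1(\ep)$. The Zeeman part is multiplication by the bounded function $-\nabla B(t,x(t)+\ep y)$. The state $\cU_0(t,0)\varphi$ is a product with spin $d(t)$, so Eq.~\eqref{split} implies
\[
\big\|\phi^\dagger\sigma\phi-|\phi|^2d\big\|_{L^1}\le C\kappa .
\]
The expectation above is therefore $(b'_{G_\hbar}\delta z)\wedge d+O(\kappa)$. By Eqs.~\eqref{M0} and \eqref{lin}, $\ep^{-1}\omega(\sigma)=\delta d+O(\kappa)$ with $G=G_\hbar$. We conclude by comparing Eqs.~\eqref{gq} and \eqref{gc}.
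\end{proof}

By (i) and the unique solvability of the linear Neumann problem, all solutions of Eq.~\eqref{QOS} are bounded in $C^2$, uniformly in $\hbar$ and locally uniformly in $\theta$. For $s>1$ the same holds for the stationary points of $J_0$, since $g_0$ is bounded.

\subsection*{$III$: Convergence of the controls}

Put $Y(u)=(w_0(u),u(T))\in\R^{9+n}$. The parameter $\theta$ enters $J_0$ only through the term $-\theta\cdot Y(u)$. Thus $V_0$ is finite and concave on $\R^{9+n}$, hence locally Lipschitz, and so is $V_\hbar$. For $\tau>0$ define
\[
\Delta_j(\theta,\tau)=2V_0(\theta)-V_0(\theta+\tau e_j)-V_0(\theta-\tau e_j)\ge0 .
\]

\begin{lemma}\label{lem:conc}
If $u^0$ minimizes $J_0$, then for all $u\in\cX$ and $\tau>0$,
\begin{equation}\label{key}
\tau\,|Y_j(u)-Y_j(u^0)|\le\Delta_j(\theta,\tau)+J_0(u)-V_0(\theta).
\end{equation}
On each line parallel to $e_j$, we have $\Delta_j=O(\tau^2)$ as $\tau\to0$ at almost every point. Moreover $\int_I\Delta_j\,d\theta_j\le C\tau^2$ for bounded intervals $I$ and bounded $\tau$.
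\end{lemma}

\begin{proof}
Add the inequalities $V_0(\theta\pm\tau e_j)\le J_0(u)\mp\tau Y_j(u)$ and $V_0(\theta\mp\tau e_j)\le V_0(\theta)\pm\tau Y_j(u^0)$. This gives Eq.~\eqref{key}. A concave function $V$ of one variable has a second-order Taylor expansion almost everywhere. The integral of its second difference over $[\alpha,\beta]$ is
\[
\int_0^\tau\big[V(\alpha+t)-V(\alpha+t-\tau)-V(\beta+t)+V(\beta+t-\tau)\big]dt\le2\,\mathrm{Lip}(V)\,\tau^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:shoot}
Let $s\ge2$ and let $u^0$ be a stationary point of $J_0$. If $u\in C^2$ and $\gamma'\dot u(T)=\lambda$, then
\[
\|u-u^0\|_{C^2}\le C\big(|Y(u)-Y(u^0)|+\|\gamma'\ddot u-\gamma u-g_0[u]\|_\infty\big).
\]
\end{lemma}

\begin{proof}
Equations \eqref{cl}, \eqref{adj} and \eqref{COS} form a first-order system for $(w,q,u,\dot u)$. The variables $(w,q)$ stay in a fixed ball. There the right side is Lipschitz, because $\nabla B$ and $\nabla K$ are Lipschitz. The control $u^0$ gives an exact solution, and $u$ gives a solution up to the stated residual. The values at time $T$ are $(w(T),\nabla F(w(T)),u(T),\lambda/\gamma')$, an affine function of $Y$. Gr\"onwall's lemma, applied backward from $T$, bounds the difference of the two solutions. The control equation then bounds the difference of the second derivatives.
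\end{proof}

\begin{proof}[Proof of Th.~\ref{th:main}(b) and (c)]
Let $u^\hbar$ and $u^0$ be minimizers. Since $J_\hbar(u^\hbar)\le J_\hbar(u^0)$,
\begin{equation}\label{gap}
J_0(u^\hbar)-V_0\le(J_\hbar-J_0)(u^0)-(J_\hbar-J_0)(u^\hbar).
\end{equation}
For $s\le2$ the right side is $O(\hbar^{s/2})$ by (a). Equation \eqref{key} with $\tau=\hbar^{s/4}$, and (a) again, give
\[
E_\hbar\le C\tau+\tau^{-1}\sum_{j\le9}\Delta_j(\theta,\tau).
\]
Lemma \ref{lem:conc} and Fubini's theorem prove (b).

For (c), put $\eta=\hbar^{(s-1)/2}$ and $e=\|u^\hbar-u^0\|_{C^2}$. By Th.~\ref{th:grad}(iii), the right side of Eq.~\eqref{gap} is at most $C\eta e$, and the residual of $u^\hbar$ in Lemma \ref{lem:shoot} is at most $C\eta$. The two lemmas give, for every $\tau>0$,
\[
e\le C_1\Big(\eta+\tau^{-1}\sum_{j\le9+n}\Delta_j(\theta,\tau)+\tau^{-1}\eta\,e\Big).
\]
On a bounded set of parameters $C_1$ is a fixed constant. The choice $\tau=2C_1\eta$ absorbs the last term, and Lemma \ref{lem:conc} shows that $E'_\hbar$ has rate $(s-1)/2$. Finally, $E_\hbar\le C\hbar+CE'_\hbar$ by (a).
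\end{proof}

\begin{proof}[Proof of the convergence in Th.~\ref{th:lip}]
Along a subsequence, $u^\hbar\to u^0$ in $C^1$ and $G_\hbar\to G$ weakly-$*$ in $L^\infty$. The classical trajectories of $u^\hbar$ converge uniformly to that of $u^0$. The solutions of Eq.~\eqref{adj} for $(u^\hbar,G_\hbar)$ are bounded and uniformly Lipschitz. Since $G$ enters linearly, each of their uniform limits solves Eq.~\eqref{adj} for $(u^0,G)$. By Th.~\ref{th:grad}(ii), $g_\hbar[u^\hbar]\to g_0^G[u^0]$ uniformly. This proves Eq.~\eqref{COS} and the convergence in $C^2$.

The probability densities $|\psi(t)|^2$ concentrate at $x(t)$. Therefore, for each $3\times3$ matrix $M$,
\[
\limsup_{\hbar\to0}\tr(MG_\hbar(t))\le\max_{G'\in\partial B(t,x(t))}\tr(MG').
\]
By Fatou's lemma, $\tr(MG(t))$ is at most the left side for almost every $t$. Letting $M$ range over a countable dense set, we get $G(t)\in\partial B(t,x(t))$, since this set is compact and convex.

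Let $f^\hbar$ be the Wigner matrix and $c$ a matrix-valued Schwartz function. Use Fourier inversion and the bound $\|(e^{i\ep\zeta\cdot Z}-1)\phi\|_0\le C\ep|\zeta|$. With $z(t)$ the trajectory of $u^\hbar$, they give
\[
\tr\int cf^\hbar(t)\,dx\,dp=\langle\phi,c(z(t))\phi\rangle+O(\ep).
\]
Equation \eqref{spin} with $\bar s=1$ identifies the limit. The last assertion of the theorem is proved in Step $V$.
\end{proof}

\subsection*{$IV$: Smooth fields}

Let $\cJ(\ep,\theta,u)$ denote the cost \eqref{Jh}, now for $-1<\ep<1$. For $\ep=0$ it equals $J_0$.

\begin{lemma}\label{lem:smooth}
Under the hypotheses of Th.~\ref{th:smooth}, $\Phi$ is a $C^\infty$ function of $(\ep,\theta',u)\in(-1,1)\times\R^9\times C([0,T],\R^n)$. Each derivative is bounded when $\theta'$ is bounded.
\end{lemma}

\begin{proof}
Write $\pi=(\ep,u)$ and $\mathcal E_k=C([0,T],\Sigma^k)$. The map $u\mapsto z(\cdot)$ is smooth with bounded derivatives. By the formulas for $U_\ep$ and $\hat b$, each $\pi$-derivative of $L$ is a differential operator whose coefficients, and their $y$-derivatives, have polynomial growth uniformly in $\pi$. Thus, given $j$ and $k$, the map $\pi\mapsto L_\pi$ is $C_b^j$ with values in $\mathcal L(\mathcal E_{k'},\mathcal E_k)$ for $k'$ large.

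Let $S_\pi f$ be the solution of $(i\partial_t-L_\pi)\phi=f$ with $\phi(0)=0$. By Th.~\ref{th:dyn}, $S_\pi$ is uniformly bounded on every $\mathcal E_k$, and
\[
S_{\pi'}-S_\pi=S_{\pi'}(L_{\pi'}-L_\pi)S_\pi .
\]
With a finite loss in $k$, this identity gives continuity and then differentiability, with $\partial_\pi S=S(\partial_\pi L)S$. By induction, $S_\pi$ has the property just stated for $L_\pi$. Hence $\phi=\varphi+S_\pi L_\pi\varphi$ is smooth with bounded derivatives, with values in $\mathcal E_1$. The claim follows from Eq.~\eqref{Jh}.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:smooth}]
(a) The implicit function theorem, applied to $\nabla_u\cJ=0$ at $(0,u^0)$, gives a locally unique smooth branch $u(\ep)$. The expansion is Taylor's formula. The Hessian of $J_0$ on $\cX$ is the identity plus a compact operator, so its index is finite. The Hessians along the branch are invertible and continuous in norm, so the index is constant.

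If $\varphi$ is centred, Th.~\ref{th:main}(a) gives $\partial_\ep\cJ=0$ at $\ep=0$ for all $u$, whence $u^{(1)}=0$. If $\Pi\varphi=\pm\varphi$, the identity $L_{-\ep}=\Pi L_\ep\Pi$ shows that $\cJ$ is even in $\ep$. By uniqueness, so is $u(\ep)$.

(b) Let $\mathcal M=\{(u,\theta):\nabla_uJ_0=0\}$. At a point of $\mathcal M$ with Hessian $\mathsf H$, the derivative of $\nabla_uJ_0$ is
\[
(v,\vartheta)\mapsto\mathsf Hv-\sum_j\vartheta_j\nabla Y_j .
\]
Its range is closed. A vector $v$ orthogonal to the range satisfies $\mathsf Hv=0$ and $Y'(u)v=0$. The first condition says that $v\in C^2$ solves the linearization of Eq.~\eqref{COS}, with $\dot v(0)=\dot v(T)=0$. Lemma \ref{lem:shoot}, applied to $u+\tau v$, then gives $\|\tau v\|_{C^2}=O(\tau^2)$. Hence $v=0$ and the derivative is onto.

It follows that $\mathcal M$ is a second countable smooth manifold of dimension $9+n$. The projection $(u,\theta)\mapsto\theta$ is proper on $\mathcal M$, by the $C^2$ bound. Its regular points are exactly those where $\mathsf H$ is invertible. By Sard's theorem its regular values form an open set of full measure, and their fibres are finite.

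Fix a regular value. Any sequence of solutions of Eq.~\eqref{QOS} with $\hbar\to0$ is precompact in $\cX$. By Lemma \ref{lem:smooth} its limit points are stationary for $J_0$. For small $\hbar$, every solution therefore lies in one of the neighbourhoods of (a).

(c) Let $\cX_N\subset\cX$ consist of the controls $\sum_{l<N}v_l\cos(\pi lt/T)$. On its orthogonal complement, $\|v\|_\infty\le CN^{-1/2}\|v\|$. By Lemma \ref{lem:smooth} we can fix $N$ so that $\cJ$ is uniformly convex in the directions of $\cX_N^\perp$, for all $\theta$ in the bounded region considered. The implicit function theorem shows that
\[
f(\ep,\theta,a)=\min_{v\perp\cX_N}\cJ(\ep,\theta,a+v),\qquad a\in\cX_N,
\]
is smooth. Since minimizers are bounded, $V_\hbar=\min_{a\in\mathcal C}f$ for a fixed cube $\mathcal C\subset\cX_N$.

Fix $j\le9$ and all components of $\theta$ except $\theta_j$, which ranges over a compact interval $I$. Let $k$ be a large integer and $\ep\le1/2$. A grid of mesh about $\hbar^{2/k}$ divides $I\times\mathcal C$ into $M\le C\hbar^{-2(nN+1)/k}$ boxes. On each box replace $f(\ep,\cdot)$ and $f(0,\cdot)$ by Taylor polynomials of degree $k-1$ in $(\theta_j,a)$. The error is $O(\hbar^2)$. Minimizing these polynomials in $a$ over the box, we obtain $2M$ functions of $\theta_j$. Their lower envelopes $\widetilde V_\hbar$ and $\widetilde V_0$ differ from $V_\hbar$ and $V_0$ by $O(\hbar^2)$.

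By the Tarski--Seidenberg theorem, the differences of two such functions belong to a single semialgebraic family, which depends only on $k$ and $nN$. In a semialgebraic family of functions of one variable, the domain of each member splits into a uniformly bounded number of points and intervals on which it is monotone and of constant sign \cite[Ch.~2--3]{vdD}. Thus $I$ splits into $O(M^2)$ pieces on which each envelope coincides with one of the functions and $\widetilde V_\hbar-\widetilde V_0$ is monotone. This difference is $O(\hbar)$ by Th.~\ref{th:main}(a), so its total variation is $O(M^2\hbar)$. With $\Gamma=V_\hbar-V_0$, on any compact interval $I'$ inside the interior of $I$ and for small $\hbar$,
\[
\int_{I'}|\Gamma(\theta\pm\hbar e_j)-\Gamma(\theta)|\,d\theta_j\le CM^2\hbar^2 .
\]
The numbers $-w_{\hbar,j}(u^\hbar)$ and $-w_{0,j}(u^0)$ are supergradients of $V_\hbar$ and $V_0$ in $\theta_j$. Each lies between the corresponding forward and backward difference quotients. Hence
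\[
\hbar\,|w_{\hbar,j}(u^\hbar)-w_{0,j}(u^0)|\le\Delta_j(\theta,\hbar)+\sum_\pm|\Gamma(\theta\pm\hbar e_j)-\Gamma(\theta)| .
\]
We integrate in $\theta'$, use Lemma \ref{lem:conc} and sum over $j$. The integral of $E_\hbar$ is $O(M^2\hbar)$, and it suffices to take $k\ge4(nN+1)/\delta$.
\end{proof}

\subsection*{$V$: Optimality of the results}

In both examples $m=n=1$, $\bar x=\bar p=0$, $K=0$ and $B=-\frac12\beta e_3$, so that $\dot d=\beta\,e_3\wedge d$. The profile is $\varphi=\pi^{-3/4}e^{-|y|^2/2}\chi$, with spin $\langle\chi,\sigma\chi\rangle=e_1$.

\begin{proof}[Proof of Th.~\ref{th:main}(d)]
We construct a field that vanishes on the relevant classical trajectories but acts on the wave packet. The potential keeps $x_1$ constant while the field is on, so that oscillations of the field in $x_1$ are not averaged out.

\emph{The potential.} Let $T=2$ and $0\ne a\in C_c^\infty(0,1)$. Take
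\[
U=\ddot a\,\big(\tfrac12ax_1^2-x_1x_2\big)-u\,(x_2-ax_1),
\]
multiplied by a smooth cut-off in $(x,u)$. The cut-off equals one for $|u|\le1$ and $x$ within distance one of all trajectories of the linear system with $\|u\|_\infty\le1$. For such controls $x_3\equiv0$ and
\[
\ddot x_1=-a\ddot ax_1+\ddot ax_2-au,\qquad\ddot x_2=\ddot ax_1+u .
\]
The quantity $\dot x_1+a\dot x_2-\dot ax_2$ is conserved, hence zero. So $x_1$ is constant on $[1,2]$. Its value $X(u)$ is a linear functional of $u$. Since $\frac d{dt}(x_1+ax_2)=2\dot ax_2$, we have $X=2\int\dot ax_2\,dt$. The formulas $x_2=\dot a$, $\dot x_1=\dot ax_2-a\dot x_2$, $u=\ddot x_2-\ddot ax_1$ define a trajectory of the linear system with $X>0$. Thus $X\ne0$.

\emph{The field.} Let $1\le s\le3$, and let $0\ne\rho\in C_c^\infty(1,2)$ be nonnegative. Put $\ep_k=2^{-13^k}$, $\ell_k=\ep_k^{\bar s/2}\geq\ep_k$ and
\[
\beta=\sum_{k\ge1}\beta_k,\qquad\beta_k=\ep_k^s\,\rho(t)\,\rho(x_3/\ep_k)\cos(x_1/\ell_k).
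\]
The terms have disjoint supports, and their spatial derivatives of order $j$ are $O(\ep_k^{s-j})$. Hence $\beta$ is $\rho(t)$ times a function in $W^{s,\infty}$, and AS$_s$ holds.

Since $\beta=0$ on $x_3=0$, we have $d\equiv e_1$ for $\|u\|_\infty\le1$. On this set $J_0$ is a quadratic polynomial with Hessian $\mathsf H\ge1$. For all controls, $J_0(u)\ge\frac12\|u\|^2-C|\theta|(1+\|u\|)$, while $J_0(0)\le|\theta|$. By (a), if $|\theta|$ and $\hbar$ are small, all classical and quantum minimizers satisfy $\|u\|_\infty\le\frac12$. Choose a box $\Theta'$ close to the origin on which $\theta_8$, the coefficient of $d_2$, has a positive lower bound. Then $u^0$ is unique, and $X^0=X(u^0)$ is linear in $\theta$, with
\begin{equation}\label{slope}
\partial X^0/\partial\theta_1=\langle\nabla X,\mathsf H^{-1}\nabla X\rangle>0 .
\end{equation}

\emph{The quantum cost.} Take $\ep=\ep_k$, $\ell=\ell_k$ and $\|u\|_\infty\le1$. The operator $L_0$ is scalar and independent of $u$. The function $\phi_0=\cU_0(t,0)\varphi$ is a centred Gaussian times $\chi$, and $y_3$ is independent of $y_1$ under the density $|\phi_0|^2$. In the moving frame,
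\[
\beta_k=\ep^s\rho(t)\rho(y_3)\cos\big((X+\ep y_1)/\ell\big),
\]
and all its $y$-derivatives are $O(\ep^s)$. Therefore
\[
\phi_1(t)=-\frac i2\int_0^t\cU_0(t,\tau)\beta_k\sigma_3\phi_0\,d\tau
\]
is $O(\ep^s)$ in every $\Sigma^j$. The residual of $\phi_0+\phi_1$ in Eq.~\eqref{L} is, up to sign,
\[
\tfrac12\beta_k\sigma_3\phi_1+\big(U_\ep-U_0+\tfrac12(\beta-\beta_k)\sigma_3\big)(\phi_0+\phi_1).
\]
We estimate it in $\Sigma^1$. The first term is $O(\ep^{2s})$. The functions $U_\ep-U_0$ and $\sum_{j<k}\beta_j$ vanish for $|y|\le\ep^{-12/13}$, so their contribution is smaller than any power of $\ep$. The sum $\sum_{j>k}\beta_j$ is bounded together with its $y$-gradient and is supported in $0\le y_3\le2\ep^{12}$, so it contributes $O(\ep^6)$. By Th.~\ref{th:dyn}, $\phi=\phi_0+\phi_1+O(\ep^{2s})$ in $\Sigma^1$.

The spinors $\chi$ and $\sigma_3\chi$ are orthogonal. Hence $\langle Z\rangle$ and $\langle Q(Z)\rangle$ differ from their values in $\phi_0$ by $O(\ep^{2s})$. In particular,
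\begin{equation}\label{pos}
w_{\hbar,1}(u)=X(u)+O(\ep^{2s}).
\end{equation}
Equation \eqref{M0} gives $\frac d{dt}\langle\sigma\rangle=e_2\int\beta_k|\phi_0|^2dy+O(\ep^{2s})$. It follows that
\begin{equation}\label{JP}
J_\hbar(u)=J_0(u)+c'\hbar+P(X(u))+O(\ep^{2s}),\qquad P(X)=-\theta_8c_k\ep^s\cos(X/\ell),
\end{equation}
where $c'$ is independent of $u$ and
\[
c_k=\int_0^T\!\!\int\rho(t)\rho(y_3)\cos(\ep y_1/\ell)\,|\phi_0|^2\,dy\,dt .
\]
If $y_1$ has variance $v(t)$, the mean of $\cos(\ep y_1/\ell)$ is $e^{-\ep^2v(t)/2\ell^2}\in[e^{-v(t)/2},1]$. Thus $c_k$ lies between two positive constants.

\emph{The displacement of the minimizer.} Let $\eta=\ep^s/\ell=\hbar^{r(s)}$. Then $|P'|\le C\eta$, $|P''|\le C$ and $\ep^{2s}=o(\eta^2)$. Suppose that $|\sin(X^0/\ell)|\ge\frac12$, so that $|P'(X^0)|\ge c\eta$. Fix $v\in\cX$ with $X(v)=1$. Compare $u^\hbar$ with $u^0\pm c_1\eta v$ in Eq.~\eqref{JP}, where $c_1$ is a small constant and the sign is opposite to that of $P'(X^0)$. For large $k$ this gives
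\[
J_0(u^\hbar)+P(X(u^\hbar))\le V_0+P(X^0)-c_2\eta^2,\qquad c_2>0 .
\]
Since $J_0(u^\hbar)\ge V_0$ and $|P'|\le C\eta$, we get $|X(u^\hbar)-X^0|\ge c_3\eta$. By Eq.~\eqref{pos} and the continuity of $X$, both $E_\hbar$ and $E'_\hbar$ are at least $c_4\eta$.

By Eq.~\eqref{slope} and the Riemann--Lebesgue lemma, the average of $\sin^2(X^0/\ell_k)$ over any subset of $\Theta'$ of positive measure tends to $\frac12$. Hence the condition $|\sin(X^0/\ell_k)|\ge\frac12$ holds infinitely often for almost every $\theta'$. For large $k$ it also holds on a set whose measure is bounded below. This proves (d) for finite $s$.

\emph{The case $s=\infty$.} Take $\beta=\rho(t)x_1x_3^2$, with the same spatial cut-off. The computation above, with $\phi_1=O(\ep^2)$, gives $w_{\hbar,1}=X+O(\hbar^2)$ and
\[
J_\hbar=J_0+\hbar(c'-c''\theta_8X)+O(\hbar^2),\qquad c''>0 .
\]
Since $\mathsf H\ge1$, the quantum minimizers tend to $u^0$, so they lie on the branch of Th.~\ref{th:smooth}(a). By Lemma \ref{lem:smooth} the last formula identifies the Taylor coefficient of $\cJ$ of order $\ep^2$. Thus $u^\hbar=u^0+\hbar c''\theta_8\mathsf H^{-1}\nabla X+O(\hbar^2)$, and Eq.~\eqref{slope} gives the lower bound.
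\end{proof}

\begin{proof}[Proof of the last assertion of Th.~\ref{th:lip}]
Let $x_T=p_T=0$, $d_T=e_2$, $\nu_d>0$ and $\lambda=0$. Let $\zeta$ be a smooth radial cut-off equal to one near the origin, and let $(\varrho,\alpha)$ be polar coordinates in the $(x_1,x_2)$ plane. Take
\[
U=-x_1\zeta(x)\sin u,\qquad\beta=\zeta(x)\,\varrho\cos3\alpha .
\]
These fields have no explicit time dependence and satisfy AS$_1$.

For $u=0$, the Hamiltonian, the initial state and $\hat F$ are invariant under the rotation of $x$ by $2\pi/3$ about the third axis, with the spin left unchanged. The expression \eqref{kubo} is therefore unchanged when $\partial_uU=-x_1\zeta$ is rotated. It is linear in this function, and the three rotated copies add up to zero. Hence $g_\hbar[0]=0$, and $u^\hbar=0$ solves Eq.~\eqref{QOS} for every $\hbar$.

For small $u$ the classical particle moves on the first axis, where $\beta=x_1$ and $\ddot x_1=\sin u$. Thus
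\[
J_0(u)=\tfrac12\|u\|^2+Q(z(T))-\nu_d\sin\int_0^Tx_1\,dt
\]
is smooth near zero, and $J_0'(0)v=-\frac{\nu_d}2\int_0^T(T-t)^2v\,dt$. The limit $u^0=0$ is not stationary. The partial derivatives of $\beta$ at the origin exist and equal $(1,0,0)$. With the corresponding matrix $G$, Eq.~\eqref{gc} gives $g_0^G[0]=-\frac{\nu_d}2(T-t)^2$, so Eq.~\eqref{COS} fails.
\end{proof}

\section{Conclusions}

For the coherent states of Th.~\ref{th:main} and almost all parameters, the accuracy of the classical OC model is governed by the regularity of the fields through the optimal exponent $r(s)$. For smooth data and generic parameters, the classical problem also determines the number and the indices of the quantum stationary controls for small $\hbar$. For Lipschitz magnetic fields, the wave packet averages the gradient of the field, and the limit system is an inclusion. Two questions remain open. For $s<2$ our rate concerns the final state and not the control. For a prescribed $\lambda$ and $2<s<\infty$, we obtain for the final state only the exponent $1/2$ inherited from $s=2$.

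\appendix
\section{Proof of Theorem \ref{th:dyn}}\label{app}

The operator $L_0$ is the sum of a scalar quadratic Hamiltonian and a matrix independent of $y$. Its propagator is the product of a metaplectic operator and a spin rotation. It conjugates $Z$ into a linear function of $Z$ with bounded coefficients, which gives the claim for $\ep=0$. By parity we may now assume $\ep>0$.

In the original variables $\mathrm{Op}(\mathcal H)=-\frac{\hbar^2}{2m}\Delta+P(t)$, where $P$ is a symmetric first-order operator with coefficients in $C([0,T],W^{k,\infty})$. Replace $P$ by $I_\delta PI_\delta$, with $I_\delta=(1-\delta\Delta)^{-1}$ and $0<\delta\le1$. This operator is symmetric and bounded on $L^2$ and on $\Sigma^k$, so the regularized equation has a unitary propagator preserving $\Sigma^k$. The iterated commutators of $I_\delta$ with $x$ are Fourier multipliers bounded uniformly in $\delta$. Hence the commutators of the regularized Hamiltonian with monomials of degree at most $k$ in $(x,\nabla)$ are bounded from $\Sigma^k$ to $L^2$, uniformly in $\delta$. Gr\"onwall's lemma and weak-$*$ compactness give a solution in $L^\infty((0,T),\Sigma^k)$ for every datum in $\Sigma^k$ and every initial time. The change of variables of Sec.~\ref{sec:dyn} transfers this to Eq.~\eqref{L}.

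Let $\phi\in L^\infty\Sigma^k$ and $\xi\in L^\infty\Sigma^1$ be solutions, and put $\phi^O=O^*\phi\in L^\infty L^2$. Then
\[
\partial_t\phi^O=-iL_\ep\phi^O+i[L_\ep,O^*]\phi ,
\]
and the last term belongs to $L^\infty\Sigma^{-1}$. For fixed $\ep>0$ the function $U_\ep$ has linear growth. Thus $L_\ep-|D|^2/2m$ maps $\Sigma^1$ to $L^2$ and $L^2$ to $\Sigma^{-1}$. After conjugation by the free group, the time derivatives of $\xi$ and $\phi^O$ belong to $L^\infty L^2$ and $L^\infty\Sigma^{-1}$ respectively. The product rule therefore applies to $\langle\phi^O,\xi\rangle$ and gives Eq.~\eqref{ehr}.

The choice $O=1$ yields conservation of scalar products, uniqueness, and a strongly continuous unitary propagator. If $O$ is scalar, $[L_\ep,O]$ is bounded from $\Sigma^k$ to $L^2$ uniformly in $\ep$ and $u$. Indeed, $|\nabla U_\ep|\le C|y|$, the higher derivatives of $U_\ep$ are bounded, and the coefficients of $\hat b$ are bounded in $W^{k,\infty}$. Since $\xi$ is arbitrary, Eq.~\eqref{ehr} then implies Eq.~\eqref{duh}. This formula gives continuity in $\Sigma^k$ and, by Gr\"onwall's lemma, the uniform bound. \qed

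\end{document}
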